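# Sharp Analysis of the Largest Distributional Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Shapley value (DShapley) prices a training point by its expected contribution to random datasets of at most $m$ points. It has been computed for a few specific learners, where it has order $1/m$ or $(\log m)/m$. We determine the order that the learning problem itself forces. For supervised learning with a bounded loss, under standard regularity conditions, every consistent learner gives some point a value of at least $(\rho-o(1))(\log m)/m$ under some distribution. Some consistent learner never gives more than $(\rho+o(1))(\log m)/m$. Here $\rho$ is the per-round minimax regret of the same problem against an online adversary. For binary classification we prove a finite-sample law. With sample complexity of order $d$ and Littlestone dimension $L$, the optimal largest value is $\frac{1}{2m}\log(\min\{m,L\}/d)$ to leading order. It is attained by a learner whose DShapley has an explicit form and is never below $-O(1/m)$. For linear classifiers, the logarithm appears at a single point of a single noise-free distribution, whichever learner is used.

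## 1 Introduction

Data valuation divides the performance of a model among the points used to train it. Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019) does this for a fixed dataset, and DShapley (Ghorbani et al., 2020) does it for a data distribution. With $m$ contributors, the average share is at most $1/m$. Anyone who pays contributors by these values, or removes data by them, needs to know how far one point can depart from the average, and why.

Kwon, Rivas and Zou (2021) approached this question through analytic expressions. For least squares with Gaussian inputs, their formula makes the values of two fixed points differ by $O(1/m)$. For kernel density estimation, their formula has a term of order $(\log m)/m$ that is proportional to the bias. This suggests that the logarithm comes from bias and that a consistent learner could remove it. For classification they bound the value of a least squares surrogate, which leaves the value under accuracy undetermined.

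In this paper, we show that consistency does not remove the logarithm, and we find its optimal coefficient. **Theoretical contributions:** the coefficient equals the per-round regret of adversarial online learning, although DShapley involves only i.i.d. data (Theorem 2). It is $1/2$ for binary linear classifiers, $1-1/k$ for $k$-class linear classifiers, $1/4$ for isotonic regression, and $0$ for bounded linear regression. For binary classification we also determine the finite-sample trade-off between sample complexity and the largest value (Corollary 5). **Algorithmic contributions:** we convert any learner with small values into an online learner with small regret, and we construct learners that attain the resulting bounds.

**Related works.** The closest work is Kwon et al. (2021). Tamine et al. (2026) obtain a leading term of order $(\log m)/m$ for smooth utilities of a kernel mean embedding with a nonzero first-order signal. Liu et al. (2026) obtain a limit at scale $1/m$ for penalized risk minimization and gradient flow normalized by the full dataset. These works fix a learner or a smooth utility. We optimize over all learners and assume no smoothness.

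Other forms of stability are known to imply online learnability (Ross and Bagnell, 2011; Gonen et al., 2019). Private learnability is equivalent to finite Littlestone dimension (Alon et al., 2022), while stable prediction is possible for every VC class (Dagan and Feldman, 2020). Those notions restrict the output on worst-case datasets. A bound on DShapley restricts only a signed sum of changes in expected risk.

Our proofs borrow several ideas. The potential in Proposition 1 is of the type introduced by Hart and Mas-Colell (1989), and reading losses as a gradient is familiar from proper scoring rules (Savage, 1971). The constructions use online relaxations (Rakhlin et al., 2012), online-to-batch conversion (Cesa-Bianchi et al., 2004), prediction with randomized labels (Cover, 1965; Cesa-Bianchi and Shamir, 2011), and the leave-one-out argument (Haussler et al., 1994).

## 2 Preliminaries

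Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal A$ be a set of predictions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a loss. A *model* $f$ assigns to each $x$ a finitely supported distribution on $\mathcal A$. Its expected loss at $z$ is $\ell(f,z)$, and its risk is $R_P(f)=\int\ell(f,z)\,dP(z)$. Models can be mixed, and the loss is affine under mixing.

A dataset $S$ is a finite multiset, and $S+z$ adds one copy of $z$. A *learner* $A$ maps datasets to models. We write $S_n$ for $n$ independent draws from $P$. To avoid measurability conditions, all distributions have countable support, while $\mathcal Z$ is arbitrary. We put $\Lambda_m=\sum_{n\le m}1/n$ and $\log_+u=\max\{0,\log u\}$.

The utility is $U(S)=(1-R_P(A(S)))\,\mathbf 1(|S|\ge1)$, and DShapley is
$$
\nu(z;U,P,m)=\frac1m\sum_{n=1}^m\mathbb E\big[U(S_{n-1}+z)-U(S_{n-1})\big].
$$
We study the rescaled largest value
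$$
V_m(A)=\sup_{P,z}\;m\,\nu(z;U,P,m).
$$
The average of $m\nu$ over $z\sim P$ is $\mathbb EU(S_m)\in[0,1]$, so $V_m(A)\ge0$. Changing the constant in $U$, or requiring $|S|\ge q$ for a fixed $q$, changes $m\nu$ by $O(1)$. Since DShapley is an expected data Shapley value, our lower bounds also apply to data Shapley.

Fix a nonempty class $\mathcal H\subseteq\mathcal A^{\mathcal X}$. A learner is *consistent* if
$$
\varepsilon_n:=\sup_P\Big(\mathbb ER_P(A(S_n))-\inf_{h\in\mathcal H}R_P(h)\Big)_+\longrightarrow0 .
$$

In the online problem, a strategy chooses a model $f_i$ after seeing $z_1,\dots,z_{i-1}$. The minimax regret is
$$
\mathrm{Reg}_T=\inf_{\text{strategies}}\ \sup_{z_1,\dots,z_T}\Big[\sum_{i=1}^T\ell(f_i,z_i)-\inf_{h\in\mathcal H}\sum_{i=1}^T\ell(h,z_i)\Big].
$$
Restarting a strategy shows that this sequence is subadditive. Hence the *regret rate*
$$
\rho=\max\Big\{0,\ \lim_{T\to\infty}\mathrm{Reg}_T/T\Big\}
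$$
is well defined.

## 3 Distributional Shapley values for supervised learning

Sec. 3.1 gives an identity that holds for every learner. Sec. 3.2 states the main theorem.

### 3.1 A potential form of distributional Shapley values

Define
$$
R_n(P)=\mathbb ER_P(A(S_n)),\qquad \ell_n(z;P)=\mathbb E\,\ell(A(S_n),z),
$$
$$
I_n(z;P)=n\,\mathbb E[U(S_{n-1}+z)-U(S_n)].
$$
For a nonzero finite measure $\mu$ with mass $|\mu|$, let
$$
\Phi_m(\mu)=|\mu|\sum_{n=1}^m\frac{R_n(\mu/|\mu|)}{n}.
$$
We write $\partial_z$ for the right derivative in the direction of the point mass $\delta_z$.

**Proposition 1 (A potential form of DShapley).** *For every learner, every $z$, and every $P=\mu/|\mu|$,*
$$
m\,\nu(z;U,P,m)=1-R_m(P)+\sum_{n=1}^m\frac{I_n(z;P)}n, \tag{1}
$$
$$
m\,\nu(z;U,P,m)=1-R_m(P)+\sum_{n=1}^m\frac{\ell_n(z;P)}n-\partial_z\Phi_m(\mu). \tag{2}
$$

Up to a term common to all points, DShapley is therefore the gap between a weighted loss and the gradient of a potential. The gradient telescopes along any sequence of points, including an adversarial one. A learner with small values must then have small cumulative loss on that sequence.

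### 3.2 The largest distributional Shapley value

We use two conditions.

- **(A1)** $\mathcal Y$ is totally bounded for the pseudometric $\sup_a|\ell(a,y)-\ell(a,y')|$.
- **(A2)** Empirical risks converge uniformly:
$$u_n:=\sup_P\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{z\in S_n}\ell(h,z)-R_P(h)\Big|\to0 .$$

Condition (A1) covers finite label sets and Lipschitz losses on bounded intervals.

**Theorem 2 (The largest DShapley and the regret rate).** *Every learner satisfies*
$$
V_m(A)\ge\sum_{n=1}^m\frac{\rho-\varepsilon_n}{n}\qquad\text{for all }m .
$$
*Under (A1) and (A2), some consistent learner satisfies $V_m(A)=(\rho+o(1))\log m$. Thus*
$$
\min_{A\text{ consistent}}\ \limsup_{m\to\infty}\ \frac{m}{\log m}\,\sup_{P,z}\nu(z;U,P,m)=\rho .
$$

**The two reductions in Theorem 2.** For the lower bound, the online strategy draws $n\le m$ with probability proportional to $1/n$, resamples $n$ points from the past, and runs $A$.

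For the upper bound, an optimal online strategy is not enough. It may be inconsistent when $\rho>0$, and one training point may have a large effect on its risk. We use it only on a set of inputs of small probability. We then mix in a baseline model, with a data-dependent weight chosen so that the expected risk tracks the online potential. This cancels the unwanted effect of a training point at a vanishing cost in risk.

The following examples are verified in Appendix B.

**Example 1 (Linear classifiers).** Let $\mathcal H$ consist of the $k$-class classifiers with affine scores on $\mathbb R^p$, $p\ge2$, under the zero-one loss. Then $\rho=1-1/k$.

**Example 2 (Regression).** Take the squared loss with $\mathcal A=\mathcal Y=[0,1]$. For nondecreasing functions on $\mathbb R$, and for logistic models with unrestricted coefficients and intercept, $\rho=1/4$. For linear regression with bounded inputs, labels and coefficients, with the loss rescaled to $[0,1]$, $\rho=0$.

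## 4 Distributional Shapley values for binary classification

Let $\mathcal A=\mathcal Y=\{-1,1\}$ with the zero-one loss, so that $U$ is accuracy. Assume $|\mathcal H|\ge2$.

A complete binary tree with points of $\mathcal X$ at its internal nodes is *shattered* if every root-to-leaf path, read as a labeled sequence, agrees with some $h\in\mathcal H$. The Littlestone dimension $L\in\{1,2,\dots,\infty\}$ is the supremum of the depths of such trees (Littlestone, 1988).

A distribution is *realizable* if some $h\in\mathcal H$ has risk zero. Let $\varepsilon_n^\circ$ be the supremum of $R_n(P)$ over realizable $P$.

### 4.1 Finite-sample bounds

**Theorem 3 (A lower bound for every classifier).** *For every learner and every $m$, the supremum of $m\nu(z;U,P,m)$ over finitely supported realizable $P$ and atoms $z$ of $P$ is at least*
$$
\frac12\log\min\{m,L\}-1-\sum_{n=1}^m\frac{\varepsilon_n^\circ}{n}.
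$$

**Theorem 4 (A matching learner and its DShapley).** *Let $d\ge\mathrm{VC}(\mathcal H)$ be an integer and let $\beta,\eta\in(0,1/2]$. There is a learner with the following properties, where $C$ depends only on $\beta$ and $\eta$.*

*(i) For all $n$, we have $\varepsilon_n^\circ\le1/2$ and*
$$
\varepsilon_n\le C\Big(\frac dn\Big)^{\beta}+C\sqrt{\frac{\log\log(3+n/d)}{n}} .
$$

*(ii) There are explicit functions $\theta_n(x;P)\in[0,1]$ such that, for all $P$, $(x,y)$ and $m$,*
$$
\Big|\,m\,\nu((x,y);U,P,m)-\frac1{2(1-\eta)}\sum_{n=1}^m\frac{\theta_n(x;P)}n\Big|\le C .
$$

*(iii) For all $P$, $z$ and $m$,*
$$
-C\le m\,\nu(z;U,P,m)\le C+\Big(\frac12+\eta\Big)\log_+\min\Big\{\frac md,\ \Big(\frac Ld\Big)^{1/(1-\beta)}\Big\}.
$$

The distribution may have arbitrary label noise, and $z$ may be mislabeled or outside its support. With $\beta=1/2$, the learning rate is the usual $\sqrt{d/n}$ up to the iterated logarithm. Part (iii) also shows an asymmetry: large positive values can be unavoidable, but large negative values can be avoided for every VC class.

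**The term $\theta_n$.** This term does not depend on $y$. When $L=\infty$, it is a weighted probability that two empirical risk minimizers on a slightly noisy sample of size comparable to $n$ disagree at $x$. For this learner, the value of a point counts the scales of sample size at which its prediction is still in dispute.

Algorithm 1 describes the learner. A function $f:\mathcal X\to[-1,1]$ denotes the model that predicts $1$ with probability $(1+f)/2$. The predictor $f_S$, the statistic $e$, and the numbers $r,s$ are defined in Appendix A.4.

> **Algorithm 1.** A classifier with a nearly optimal largest DShapley.
>
> **Require:** a dataset of size $n$ and parameters $d,\beta,\eta$.
>
> 1. If $n<6d-1$, return $0$. Otherwise take the largest $N=2^kd$ with $3N-1\le n$.
> 2. Draw disjoint random subsets $S^{(1)},S^{(2)},S^{(3)}$ of sizes $N,N,N-1$.
> 3. Set $M=\max_{h\in\mathcal H}\sum_{(x,y)\in S^{(1)}}yh(x)$.
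> 4. If $M\le s$, set $\omega=0$. Otherwise set $\omega=\min\{1,M/s-1\}\,\big(1-(e(S^{(2)})+r)/M\big)$.
> 5. Return the average of $\omega f_{S^{(3)}}$ over the draw in step 2.

**Corollary 5 (Sample complexity and the largest value).** *For every $\zeta>0$ there are constants $\beta,C,C'>0$ with the following property. For every $\mathcal H$ and every integer $d\ge\mathrm{VC}(\mathcal H)$, all learners with $\varepsilon_n\le C(d/n)^\beta$ and $\varepsilon_n^\circ\le1/2$ for all $n$ satisfy*
$$
V_m(A)\ge\frac12\log_+\frac{\min\{m,L\}}d-C'\qquad\text{for all }m,
$$
*and one such learner satisfies*
$$
V_m(A)\le\Big(\frac12+\zeta\Big)\log_+\frac{\min\{m,L\}}d+C'\qquad\text{for all }m .
$$

So learning needs on the order of $\mathrm{VC}(\mathcal H)$ samples, while learning with all values $O(1/m)$ needs on the order of $L$ samples.

### 4.2 Application to linear classifiers

The distribution in Theorem 3 may depend on $m$. For linear classifiers this dependence can be removed.

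**Theorem 6 (One distribution and one point).** *Let $\mathcal H$ be the class of open and closed halfspaces in $\mathbb R^p$, $p\ge1$. Suppose that $\varepsilon_n^\circ\to0$ and that the learner's prediction probabilities are Borel functions of the training and test points. Then there are a distribution $P$ and a point $z$, both labeled by the same halfspace, such that*
$$
\limsup_{m\to\infty}\frac{m}{\log m}\,\nu(z;U,P,m)\ge\frac12 .
$$

Hence, under accuracy, no such learner has values of order $1/m$ for all fixed $P$ and $z$. This holds even if the learner outputs nonlinear models.

## 5 Concluding remarks

The smallest achievable size of the largest DShapley is a property of the learning problem, and its leading coefficient is the online regret rate. The lower bounds apply to arbitrary learners. The matching learners are randomized, give up a vanishing amount of accuracy by design, and are not claimed to be computationally efficient. We leave open whether efficient learners attain the same bounds, and whether the iterated logarithm in Theorem 4 can be removed.

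# Appendix

## A Proofs

Notation introduced within a proof is local to it. The cited facts (F1)–(F3) are stated in Appendix C.

Fix $P$ and $z$. For a bounded function $F$ of independent draws $Z_1,\dots,Z_N$ from $P$, define
$$
I[F]=\sum_{i=1}^N\mathbb E\big[F(Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_N)-F(Z_1,\dots,Z_N)\big].
$$
If $F$ and $G$ depend on disjoint sets of draws, then
$$
I[FG]=I[F]\,\mathbb EG+\mathbb EF\,I[G]. \tag{3}
$$

Suppose a rule takes an ordered sample of size $N\le n$ and has utility $F$. We run it on $n$ points by averaging over all ordered selections of $N$ of them. A given point occupies each position with probability $1/n$. The resulting learner therefore satisfies
$$
\mathbb EU(S_n)=\mathbb EF,\qquad I_n(z;P)=I[F]. \tag{4}
$$

### A.1 Proof of Proposition 1

We have
$$
\mathbb E[U(S_{n-1}+z)-U(S_{n-1})]=I_n/n+\mathbb EU(S_n)-\mathbb EU(S_{n-1}).
$$
Summing over $n$ gives (1). Next,
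$$
|\mu|R_n(\mu/|\mu|)=|\mu|^{-n}\int\ell\big(A(\{z_1,\dots,z_n\}),z_0\big)\,d\mu^{\otimes(n+1)} .
$$
By the product rule, the derivative of this expression in the direction $\delta_z$ is
$$
\ell_n(z;P)+n\,\mathbb ER_P(A(S_{n-1}+z))-nR_n(P)=\ell_n(z;P)-I_n(z;P).
$$
Dividing by $n$, summing, and using (1) gives (2). ∎

### A.2 Proof of Theorem 2

The lower bound rests on the following lemma.

**Lemma 7.** *Let $z_1,\dots,z_T\in\mathcal Z$, and let $P_i$ be the empirical distribution of the first $i$ points. Suppose $m\nu(z;U,P,m)\le V$ whenever $P$ is supported on these points and $z$ is an atom of $P$. Then*
$$
\sum_{i=2}^T\sum_{n=1}^m\Big(1-\frac1i\Big)^n\frac{\ell_n(z_i;P_{i-1})}n\le TV+T\sum_{n=1}^m\frac{R_n(P_T)}n .
$$

*Proof.* For $t\in(i-1,i]$, let $\mu_t=\sum_{j<i}\delta_{z_j}+(t-i+1)\delta_{z_i}$ and $P_t=\mu_t/t$. By (2), for $t\in(i-1,i)$,
$$
\frac{d}{dt}\Phi_m(\mu_t)\ge\sum_{n=1}^m\frac{\ell_n(z_i;P_t)}n-V .
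$$
For $i\ge2$ we have $P_t\ge(1-1/i)P_{i-1}$ as measures. Losses are nonnegative, so $\ell_n(z_i;P_t)\ge(1-1/i)^n\ell_n(z_i;P_{i-1})$. Integrate over $(0,T]$, using $\Phi_m(\mu_t)\to0$ as $t\to0$. ∎

*Proof of the lower bound.* In round $i\ge2$, play
$$
f_i=\sum_{n=1}^m\frac1{n\Lambda_m}\,\mathbb E_{S\sim P_{i-1}^n}A(S),
$$
and play arbitrarily in round 1. Since $(1-1/i)^n\ge1-n/i$ and $\Lambda_m\le m$, Lemma 7 gives
$$
\Lambda_m\sum_{i=1}^T\ell(f_i,z_i)\le m\Lambda_T+TV_m(A)+T\sum_{n=1}^m\frac{\inf_hR_{P_T}(h)+\varepsilon_n}{n}.
$$
This holds for every sequence. Hence
$$
\Lambda_m\frac{\mathrm{Reg}_T}{T}\le\frac{m\Lambda_T}T+V_m(A)+\sum_{n=1}^m\frac{\varepsilon_n}n .
$$
Letting $T\to\infty$ proves the claim when $\rho>0$. When $\rho=0$, it follows from $V_m(A)\ge0$. ∎

For the upper bound, fix $h_0\in\mathcal H$ and define
$$
g(f,z)=\ell(h_0,z)-\ell(f,z),\qquad g_P(f)=\int g(f,z)\,dP(z),\qquad \gamma=\sup_{h\in\mathcal H}g_P(h)\ge0 .
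$$

**Lemma 8.** *Assume (A1) and (A2), and let $\delta\in(0,1)$. There are an integer $N$, a function $W$ on datasets with $W(\emptyset)=0$, and models $f_S$, such that for all $S$ and $z$,*
$$
|W(S+z)-W(S)|\le1,\qquad W(S+z)-W(S)\le g(f_S,z)+\rho+\delta. \tag{5}
$$
*Moreover, for every $P$, each of the three numbers*
$$
a=\frac1N\sum_{n=1}^N\frac{\mathbb EW(S_n)}n,\qquad D=\frac{\mathbb EW(S_N)}N,\qquad G=\frac1N\sum_{n=1}^N\mathbb Eg_P(f_{S_{n-1}})
$$
*is within $\delta/5$ of $\gamma$.*

*Proof.* Let $\kappa=\delta/65$, let $\mathcal Y_0\subseteq\mathcal Y$ be a finite $\kappa$-net, and put $\epsilon=\kappa^3/|\mathcal Y_0|$. Write $g(f,S)=\sum_{z\in S}g(f,z)$ and $\sigma(S)=\sup_hg(h,S)$.

**[Step 1] A potential.** On datasets with labels in $\mathcal Y_0$, define $Q_0=\sigma$ and
$$
\begin{aligned}
Q_{j+1}(S)&=\sup_x\inf_\pi\max_{y\in\mathcal Y_0}\big[Q_j(S+(x,y))-g(\pi,(x,y))\big]\\
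&=\sup_{x,q}\Big[\sum_yq(y)Q_j(S+(x,y))-\sup_\pi\sum_yq(y)g(\pi,(x,y))\Big].
\end{aligned}
$$
Here $\pi$ ranges over finitely supported distributions on $\mathcal A$, and $q$ over distributions on $\mathcal Y_0$. The second line is the minimax theorem in $\mathbb R^{\mathcal Y_0}$. These functions have three properties.

- By induction, $|Q_j-\sigma|\le2j$.
- By the second line and induction, $Q_j$ is a supremum of functions $S\mapsto g(\xi,S)+\text{constant}$, where $\xi$ is a finite mixture of members of $\mathcal H$.
- $Q_j(S)\le\sigma(S)+\mathrm{Reg}_j$. Indeed, $Q_j(S)$ is the value of a $j$-round game with payoff $\sigma(S+z_1+\dots+z_j)-\sum_ig(\pi_i,z_i)$. This payoff is at most $\sigma(S)$ plus the regret.

Choose $K$ with $\mathrm{Reg}_K/K\le\rho+\kappa$, and put $\Psi=K^{-1}\sum_{j<K}Q_j$. For given $S$ and $x$, average $\kappa$-optimal choices of $\pi$ in the first line over $j<K$. This gives a distribution $\pi(S,x)$ such that, for all $y\in\mathcal Y_0$,
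$$
\Psi(S+(x,y))-\Psi(S)-g(\pi(S,x),(x,y))\le\frac{Q_K(S)-Q_0(S)}K+\kappa\le\rho+2\kappa. \tag{6}
$$

The second property passes to $\Psi$. Thus adding a point changes $\Psi$ by at most 1. Also, each $S$ has a finite mixture $\xi_S$ of members of $\mathcal H$ with
$$
\Psi(S')-\Psi(S)\ge g(\xi_S,S')-g(\xi_S,S)-\epsilon\qquad\text{for all }S'. \tag{7}
$$

**[Step 2] The models.** By (7),
$$
\Delta_S(z):=\Psi(S+z)-\Psi(S)-g(\xi_S,z)+\epsilon\ge0 .
$$
Call $x$ *disputed* for $S$ if $\Delta_S(x,y)>\kappa$ for some $y\in\mathcal Y_0$. Let the model $\pi_S$ use $\pi(S,x)$ at disputed $x$ and $\xi_S(x)$ elsewhere. By (6) and $\rho\ge0$,
$$
\Psi(S+z)-\Psi(S)\le g(\pi_S,z)+\rho+2\kappa\qquad\text{for all }z\in\mathcal X\times\mathcal Y_0 .
$$

Given any $z$, form $\tilde z$ by changing its label as follows. With probability $1-\kappa$, round it to a fixed net point within distance $\kappa$. Otherwise, draw it uniformly from $\mathcal Y_0$. Every model then satisfies
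$$
|\mathbb Eg(f,\tilde z)-g(f,z)|\le4\kappa. \tag{8}
$$
Apply this operation independently to the points of $S$, and set
$$
W(S)=\mathbb E\Psi(\tilde S)-\Psi(\emptyset),\qquad f_S=\mathbb E\pi_{\tilde S}.
$$
Then (5) holds, since $6\kappa\le\delta$.

**[Step 3] Disputed inputs are rare.** Let $\tilde P$ be the law of $\tilde Z$, and let $\tilde\gamma=\sup_hg_{\tilde P}(h)$. By (8), $|\tilde\gamma-\gamma|\le4\kappa$. All $o(1)$ terms below are uniform in $P$.

By (A2), $|\mathbb E\Psi(\tilde S_n)-n\tilde\gamma|\le2K+2nu_n$. Hence $a$ and $D$ are within $5\kappa$ of $\gamma$ for large $N$.

Taking $S'=\emptyset$ in (7) gives $g(\xi_S,S)\ge\sigma(S)-4K-1$. Since $\xi_S$ is a mixture of members of $\mathcal H$, (A2) yields $\mathbb Eg_{\tilde P}(\xi_{\tilde S_n})=\tilde\gamma+o(1)$. Telescoping now gives
$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\Delta_{\tilde S_n}(\tilde Z)=\epsilon+o(1)\le2\epsilon
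$$
for large $N$, where $\tilde Z=(X,\tilde Y)$ is a fresh draw.

Given $X$, each label in $\mathcal Y_0$ has probability at least $\kappa/|\mathcal Y_0|$. Since $\Delta\ge0$, the probability that $X$ is disputed for $\tilde S_n$, averaged over $n<N$, is at most $2\epsilon|\mathcal Y_0|/\kappa^2=2\kappa$. Replacing $\xi$ by $\pi$ therefore changes the average gain under $\tilde P$ by at most $4\kappa$. Together with (8) and $|\tilde\gamma-\gamma|\le4\kappa$, this gives $|G-\gamma|\le12\kappa+o(1)\le\delta/5$. ∎

*Proof of the upper bound.* Constants in this proof are absolute.

**[Step 1] A rule for a given $\delta$.** Fix two smooth functions:

- $\varphi$ vanishes on $(-\infty,2]$, satisfies $0\le\varphi'\le1$, and has $\varphi'=1$ on $[3,\infty)$. Thus $u-3\le\varphi(u)\le(u-2)_+$.
- $\psi$ takes values in $[0,1]$, equals 1 on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$.

Define $\Omega(u,w)=\psi(u-w)\varphi(u)/w$, with value zero where the numerator vanishes. On its support, $w\ge u-1\ge1$. So $\Omega$ is smooth, takes values in $[0,1]$, and has bounded first and second derivatives. Put $\omega(u,w)=\Omega(u/\delta,w/\delta)$.

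Take $N$, $W$ and $f_S$ from Lemma 8. For a block $Z_1,\dots,Z_N$ with initial segments $S_n$, define
$$
\hat a=\frac1N\sum_{n=1}^N\frac{W(S_n)}n,\qquad \hat G=\frac1N\sum_{n=1}^Ng(f_{S_{n-1}},Z_n),\qquad \bar f=\frac1N\sum_{n=1}^Nf_{S_{n-1}} .
$$
Then $|\hat a|,|\hat G|\le1$, $\mathbb E\hat a=a$, and $\mathbb E\hat G=\mathbb Eg_P(\bar f)=G$.

The rule uses $B+1$ blocks, where $B=\lceil N^2\delta^{-6}\rceil$. One block gives $\bar f$. Let $\hat\omega$ be $\omega$ evaluated at the average of $(\hat a,\hat G)$ over the other $B$ blocks. The rule outputs $\hat\omega\bar f+(1-\hat\omega)h_0$. Its utility is $1-R_P(h_0)+\Gamma$, where $\Gamma=\hat\omega\,g_P(\bar f)$.

**[Step 2] Cancellation.** Put $\chi=\mathbb Eg(\bar f,z)-G$. Separating the test position from the training positions in each term of $\hat G$ gives
$$
I[\hat G]=I[g_P(\bar f)]+\chi. \tag{9}
$$
By (5) and $|D-G|\le\delta$,
$$
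I[\hat a]=\frac1N\sum_{n=1}^N\mathbb E[W(S_{n-1}+z)-W(S_{n-1})]-D\le\chi+\rho+2\delta. \tag{10}
$$
Also $|I[\hat a]|\le2$ and $|I[g_P(\bar f)]|\le2N$.

From now on, $\omega$ and its partial derivatives are evaluated at $(a,G)$. The block average is within $O(B^{-1/2})$ of $(a,G)$ in $L^2$, and replacing one draw moves it by $O(1/B)$. Taylor's formula, summed over the $BN$ draws, gives
$$
\mathbb E\hat\omega=\omega+O(\delta^{-1}B^{-1/2}),\qquad
I[\hat\omega]=\partial_1\omega\,I[\hat a]+\partial_2\omega\,I[\hat G]+O(N\delta^{-2}B^{-1/2}).
$$

Since $|a-G|<\delta/2$, the identity $w\,\omega(u,w)=\delta\varphi(u/\delta)$ holds near $(a,G)$. Differentiating it gives $G\partial_1\omega=\varphi'(a/\delta)$ and $G\partial_2\omega=-\omega$. By (3) and (9), the two terms containing $I[g_P(\bar f)]$ cancel:
$$
I[\Gamma]=G\,I[\hat\omega]+\mathbb E\hat\omega\,I[g_P(\bar f)]=\varphi'(a/\delta)\,I[\hat a]-\omega\chi+O(\delta).
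$$

If $a\le2\delta$, both $\varphi'(a/\delta)$ and $\omega$ vanish. If $a>2\delta$, then $\delta\le\gamma\le2a$ and $|\varphi'(a/\delta)-\omega|\le4\delta/a$. The last bound is immediate for $a\le3\delta$. For $a>3\delta$, it follows from $\omega\ge(a-3\delta)/(a+\delta)$. Using (10), we conclude that
$$
I[\Gamma]\le\rho+C\delta+C\,\frac\delta\gamma\,\mathbf 1(\gamma\ge\delta),\qquad
\mathbb E\Gamma=\delta\varphi(a/\delta)+O(\delta)\ge\gamma-C\delta. \tag{11}
$$

**[Step 3] Averaging over scales.** Given $n$ points, take the largest $J\le n$ such that all the rules with $\delta=2^{-j}$, $J<j\le2J$, use at most $n$ points. Output the uniform mixture of these rules, or $h_0$ if $J=0$. Note that $J\to\infty$ as $n\to\infty$.

For every $\gamma>0$, we have $\sum_j(2^{-j}/\gamma)\mathbf 1(2^{-j}\le\gamma)\le2$. So (4) and (11) give $\varepsilon_n\le C2^{-J}$ and $\sup_{P,z}I_n(z;P)\le\rho+C/J$. By (1), $V_m(A)\le(\rho+o(1))\log m$. The lower bound gives equality. ∎

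### A.3 Proof of Theorem 3

Let $V$ be the supremum in the statement and let $T=\min\{m,L\}$. Draw a uniformly random path $z_1,\dots,z_T$ in a shattered tree of depth $T$. Every distribution on this path is realizable. The label of $z_i$ is fair given its input and the past, so $\mathbb E\ell_n(z_i;P_{i-1})=1/2$.

For $i\le T\le m$,
$$
\sum_{n=1}^m\frac{(1-1/i)^n}n\ge\sum_{n=1}^i\Big(\frac1n-\frac1i\Big)\ge\log i-1 .
$$
Take expectations in Lemma 7 and use $\log T!\ge T\log T-T$. This gives
$$
\tfrac12(\log T-2)\le V+\sum_{n\le m}\varepsilon_n^\circ/n .\qquad∎
$$

### A.4 Proof of Theorem 4

Constants may depend on $\beta$ and $\eta$ only. The accuracy of $f$ is $\frac12+\frac12\mathbb E[Yf(X)]$. Put $\gamma=\sup_h\mathbb E[Yh(X)]$.

In Steps 1–5 we fix $k\ge1$ and set $N=2^kd$ and $\tau=N2^{-\beta k}$. Note that $\tau\ge\sqrt{dN}$.

**[Step 1] A potential.** For finitely supported $v:\mathcal X\to\mathbb R$, let $\sigma(v)=\max_h\sum_xv(x)h(x)$. We evaluate functions of $v$ on a dataset $S$ by taking $v=\sum_{(x,y)\in S}y\delta_x$. Define
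$$
Q_0=\sigma,\qquad Q_{j+1}(v)=\sup_x\tfrac12\big[Q_j(v+\delta_x)+Q_j(v-\delta_x)\big].
$$
By induction, $Q_j$ is convex, $Q_j\ge\sigma$, and $Q_j(v+w)\le Q_j(v)+\sigma(w)$. An online adversary who uses fair random labels shows that $Q_j(0)\le2\mathrm{Reg}_j$. By (F2), $Q_j(0)\le C\sqrt{Lj}$.

Let $K=\max\{1,\lfloor\tau^2/L\rfloor\}$, so that $K=1$ when $L=\infty$. Put $\Psi=K^{-1}\sum_{j<K}Q_j$. Then $\sigma\le\Psi\le\sigma+C\tau$. Define $o_v(x)$ and $c_v(x)$ by
$$
\Psi(v+y\delta_x)=\Psi(v)+y\,o_v(x)+c_v(x),\qquad y=\pm1 .
$$
We have $|o_v|\le1$ and $0\le c_v\le1$. The recursion also gives $c_v\le(Q_K(v)-Q_0(v))/K\le Q_K(0)/K$. Since $K\ge\tau^2/(2L)$,
$$
0\le c_v(x)\le\kappa_k:=\min\{1,CL/\tau\}. \tag{12}
$$
When $K=1$ and $v$ comes from a dataset, all scores $\sum_xv(x)h(x)$ have the same parity. In that case $c_v(x)$ is the indicator that two maximizers disagree at $x$.

**[Step 2] A base predictor.** Form $S^t$ by keeping each label independently with probability $t$, and otherwise replacing it by a fair sign. Let $F_t(S)=\mathbb E\Psi(S^t)$, and define
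$$
f_S(x)=\frac1\eta\int_{1-\eta}^1\mathbb Eo_{S^t}(x)\,dt,\qquad
W(S)=\frac1\eta\int_{1-\eta}^1F_t(S)\frac{dt}t,\qquad
\bar c_S(x)=\frac1\eta\int_{1-\eta}^1\mathbb Ec_{S^t}(x)\frac{dt}t .
$$
Since $F_t(S+(x,y))=F_t(S)+ty\,\mathbb Eo_{S^t}(x)+\mathbb Ec_{S^t}(x)$, we get
$$
W(S+(x,y))=W(S)+yf_S(x)+\bar c_S(x). \tag{13}
$$
Differentiating in each label's probability gives $\frac d{dt}F_t(S)=\sum_iy_i\,\mathbb Eo_{(S-z_i)^t}(x_i)$. Hence the leave-one-out score is
$$
b(S):=\sum_iy_if_{S-z_i}(x_i)=\frac{F_1(S)-F_{1-\eta}(S)}\eta .
$$

Let $|S|=N$. The vector of $S^t$ is $t$ times the vector of $S$, plus a sum of independent centered terms. Jensen's inequality and (F1) give $|F_t(S)-t\sigma(S)|\le C\tau$. We can therefore choose $r=C_1\tau\ge2\sqrt N$ so that
$$
|b(S)-\sigma(S)|\le\frac r2,\qquad|W(S)-\sigma(S)|\le\frac r2,\qquad 0\le\mathbb E\sigma(S_N)-N\gamma\le r .
$$

Put $e=b-W$. On datasets of size $N$ we have $|e|\le r$. Replacing one point changes $F_t$ by at most 2, and so changes $e$ by at most $6/\eta$. Finally, set
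$$
s=8r+12\sqrt{N\log(k+2)},\qquad \delta_k=s/N .
$$

**[Step 3] Accuracy.** Let $p(u)=\min\{1,(u/s-1)_+\}$ and $q(u)=p(u)/u$, with $q(u)=0$ for $u\le s$. The weight in Algorithm 1 is
$$
\omega=p(M)-q(M)\big(e(S^{(2)})+r\big)\in[0,1].
$$
Write $G(S)=\int yf_S(x)\,dP$ and $\Gamma=\omega\,G(S^{(3)})$. The utility of the rule is $(1+\Gamma)/2$. By (4), we may treat the three samples as independent draws from $P$. Put
$$
\bar M=\mathbb EM,\qquad \bar b=\mathbb Eb(S_N),\qquad \bar e=\mathbb Ee(S_N)+r,\qquad \bar\omega=\mathbb E\omega .
$$

By exchangeability, $\mathbb EG(S_{N-1})=\bar b/N$. Checking the cases $M<2s$ and $M\ge2s$ shows that $\omega M\ge M-2s$. By (F3), $\mathrm{Var}(M)\le N$. Therefore
$$
N\,\mathbb E\Gamma=\bar\omega\bar b\ge\mathbb E[\omega M]-\sqrt N-r/2\ge N\gamma-3s .
$$
So the excess risk is at most $3\delta_k/2$. Level $k$ is used when $N\le3N-1\le n<6N$, which gives the rate in (i). For $n<6d-1$, that bound is trivial.

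If $P$ is realizable, then $M=N$. In that case either $\omega=0$, or $N>s$ and $\bar b>0$. Hence $\mathbb E\Gamma\ge0$ and $\varepsilon_n^\circ\le1/2$.

**[Step 4] The effect of one point.** Fix $z=(x,y)$, and put
$$
\bar c(x)=\mathbb E\bar c_{S_{N-1}}(x),\qquad J=\mathbb Ee(S_{N-1}+z)-\mathbb Ee(S_N).
$$
Then $|J|\le6/\eta$ and $I[e]=NJ$. By exchangeability and (13),
$$
\begin{aligned}
(N-1)\,\mathbb EG(S_{N-2}+z)&=\mathbb E\big[b(S_{N-1}+z)-yf_{S_{N-1}}(x)\big]\\
&=\mathbb E\big[e(S_{N-1}+z)+W(S_{N-1})\big]+\bar c(x).
\end{aligned}
$$
Subtracting the average of this identity over $z\sim P$ gives $I[G]=J+\bar c(x)-\int\bar c\,dP$. The product rule (3) now yields
$$
I[\Gamma]=\bar\omega\Big(\bar c(x)-\int\bar c\,dP\Big)+\mathcal E, \tag{14}
$$
where
$$
\mathcal E=\frac{\bar b}N\,I\big[p(M)-\bar e\,q(M)\big]+J\,\mathbb E\big[q(M)(M-\bar e-\bar b)\big].
$$

**[Step 5] The two remainders.** We first bound $\int\bar c\,dP$. Let $v$ be the vector of $S_N^t$. Let $\mathcal I$ index the points whose labels were replaced by fair signs $\xi_i$. Put $w_i=\xi_i\delta_{x_i}$ and $w=\sum_{i\in\mathcal I}w_i$.

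The vector $v$ is the average of $v+w$ and the vectors $v-w_i$, $i\in\mathcal I$. By convexity,
$$
\sum_{i\in\mathcal I}\big[\Psi(v)-\Psi(v-w_i)\big]\le\Psi(v+w)-\Psi(v)\le\sigma(w).
$$
The left side has expectation $N(1-t)\,\mathbb Ec_{S_{N-1}^t}(X)$. By (F1), the right side has expectation at most $C\sqrt{dN(1-t)}$. Since $(1-t)^{-1/2}$ is integrable,
$$
0\le\int\bar c\,dP\le C2^{-k/2}. \tag{15}
$$

We next bound $\mathcal E$. The derivative of $p-\bar eq$ vanishes for $u<s$, and its absolute value is at most $5s/u^2$ for almost every $u>s$. One replacement moves $M$ by at most 2, and $s\ge16$. Thus
$$
\big|I[p(M)-\bar e\,q(M)]\big|\le CNs\,\mathbb E\big[M^{-2}\,\mathbf 1(M\ge3s/4)\big].
$$
On this event, $|\bar b|\le M+|M-\bar M|+r$. Also $|M-\bar e-\bar b|\le|M-\bar M|+3r$. It follows that
$$
|\mathcal E|\le C\,\mathbb E\Big[\frac{s+|M-\bar M|}{M}\,\mathbf 1(M\ge3s/4)\Big].
$$

There are two cases.

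- Suppose $\bar M\le s/2$. The event forces $M-\bar M\ge s/4$. Cauchy–Schwarz and (F3) give $|\mathcal E|\le Ce^{-s^2/(64N)}\le Ck^{-2}$.
- Suppose $\bar M>s/2$. On the event, $M^{-1}\le\bar M^{-1}(1+2|M-\bar M|/s)$. Since $\mathrm{Var}(M)\le s^2$, we get $|\mathcal E|\le Cs/\bar M$. Moreover, $\bar M\ge N\gamma\ge\bar M-r>s/4$.

Combining these cases with (14) and (15),
$$
\big|I[\Gamma]-\bar\omega\,\bar c(x)\big|\le C\Big(2^{-k/2}+k^{-2}+\frac{\delta_k}\gamma\,\mathbf 1(\gamma>\delta_k/4)\Big). \tag{16}
$$

**[Step 6] Summing over sample sizes.** We have $\delta_{k+1}\le\max\{2^{-\beta},0.8\}\,\delta_k$. Hence the right side of (16) sums over $k$ to at most $C$, uniformly in $\gamma$. The sum of $1/n$ over the sizes that use a given level is at most 1.

Define $\theta_n(x;P)=(1-\eta)\,\bar\omega\,\bar c(x)$ at the level used for $n$, and $\theta_n=0$ for $n<6d-1$. By (4), $I_n=I[\Gamma]/2$ at that level, and $I_n=0$ for $n<6d-1$. Equations (1) and (16) now prove (ii).

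By (12), $0\le\theta_n\le\kappa_k$. Since $\tau\ge d\,(n/(6d))^{1-\beta}$,
$$
\theta_n\le\min\big\{1,\ C(n_*/n)^{1-\beta}\big\},\qquad n_*=d\,(L/d)^{1/(1-\beta)} .
$$
Therefore
$$
0\le\sum_{n\le m}\frac{\theta_n}{n}\le\log_+\frac{\min\{m,n_*\}}{d}+C .
$$
Since $1/(2(1-\eta))\le1/2+\eta$, part (iii) follows. ∎

### A.5 Proof of Corollary 5

Choose $\beta\le1/3$ and $\eta\le1/2$ with $(1/2+\eta)/(1-\beta)\le1/2+\zeta$. For $n\ge d$, the second term in Theorem 4(i) is at most a constant times $(d/n)^\beta$. For $n<d$, the required rate is trivial. Theorem 4(iii) then gives the upper bound.

Every learner in the statement satisfies $\varepsilon_n^\circ\le\min\{1/2,\,C(d/n)^\beta\}$. Hence
$$
\sum_n\frac{\varepsilon_n^\circ}{n}\le\frac12(1+\log d)+\frac C\beta .
$$
Theorem 3 and $V_m(A)\ge0$ give the lower bound. ∎

### A.6 Proof of Theorem 6

We work on the first coordinate axis. A *state* $(\mu,E)$ consists of a nonzero finitely supported measure $\mu$ on $\mathbb R\times\{-1,1\}$ and a compact set $E\subset\mathbb R$ of positive Lebesgue measure. We require all negative atoms to lie strictly to the left of $E$, and all positive atoms strictly to its right. In particular, $\mu/|\mu|$ is realizable.

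**[Step 1] Refining a state.** Fix a state $(\mu,E)$ and $\alpha,\zeta>0$. Call a state $(\mu',E')$ a *refinement* if $\mu'\ge\mu$, $|\mu'|\le|\mu|+\alpha$, and $E'\subseteq E$. We claim that for every sufficiently large $m$, there are a refinement and a label $y$ such that
$$
m\,\nu\big((x,y);U,\mu'/|\mu'|,m\big)>(\tfrac12-\zeta)\Lambda_m\qquad\text{for all }x\in E'. \tag{17}
$$

Take $m$ so large that $(|\mu|+\alpha)\sum_{n\le m}\varepsilon_n^\circ/n<\alpha\zeta\Lambda_m/2$. Every refinement then has
$$
\Phi_m(\mu')<\alpha\zeta\Lambda_m/2. \tag{18}
$$

Suppose the claim fails for this $m$. By inner regularity of Lebesgue measure, in every refinement and for almost every $x\in E'$, both labels have $m\nu\le(\frac12-\zeta)\Lambda_m$. Choose such an $x$ for which $E'$ has positive measure on both sides of $x$.

The losses at the two labels sum to one. So one label $y$ gives $z=(x,y)$ with $\sum_{n\le m}\ell_n(z;\mu'/|\mu'|)/n\ge\Lambda_m/2$. By (2), $\partial_z\Phi_m(\mu')\ge\zeta\Lambda_m$.

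Add mass $\alpha/T$ at $z$. Replace $E'$ by a compact subset of positive measure that lies strictly to the left of $x$ if $y=1$, and strictly to its right otherwise. Starting from $(\mu,E)$, perform this operation $T$ times. Each resulting state is a refinement.

The second derivative of $\Phi_m$ in the direction of a point mass is bounded in terms of $m$ and $|\mu|$ alone. Since $\Phi_m(\mu)\ge0$, the final state has $\Phi_m\ge\alpha\zeta\Lambda_m-O(1/T)$. This contradicts (18) for large $T$.

**[Step 2] Passing to the limit.** Start from the point mass at $(-1,-1)$ and $E=[0,1]$. Apply Step 1 repeatedly with $\zeta_j=1/j$ and $m_j\to\infty$, obtaining states $(\mu_j,E_j)$ and labels $y_j$.

For fixed $m$, the quantity $m\nu$ is Lipschitz in $P$ for total variation, uniformly in $z$. We may therefore choose the masses $\alpha_j$ summable and so small that all additions after stage $j$ change $m_j\nu$ by at most 1.

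Let $P$ be the normalized limit of the measures $\mu_j$. Choose $x^*\in\bigcap_jE_j$, and a label $y^*$ that occurs infinitely often among the $y_j$. By (17), $z=(x^*,y^*)$ has the stated limit superior. All negative atoms of $P$ lie to the left of $x^*$ and all positive atoms to its right. So an open or closed halfspace with boundary at $x^*$ labels both $P$ and $z$. ∎

## B Details for the examples in Section 3

Condition (A1) is immediate in both examples. The loss classes have finite fat-shattering dimension at every scale, which implies (A2) (Alon et al., 1997).

**Example 1.** Uniform guessing gives $\rho\le1-1/k$. For the converse, take distinct unit vectors $u_1,\dots,u_k\in\mathbb R^2$ and the classifiers
$$
h_\vartheta(x)=\arg\max_j\langle u_j,x-\vartheta\rangle .
$$
The adversary maintains a nonempty open set of parameters $\vartheta$ consistent with the past. It picks $x$ in this set and draws a uniformly random label $j$. For small $t>0$, a neighborhood of $x-tu_j$ remains consistent. The sequence is therefore realizable, and every strategy has expected loss $1-1/k$ per round.

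**Example 2.** Predicting $1/2$ gives $\rho\le1/4$. For the converse, draw fair labels in $\{0,1\}$ and choose the inputs by bisection, so that the sequence is consistent with a threshold. Every strategy has expected loss at least $1/4$ per round. The infimum of the total loss is zero, both over nondecreasing functions and over logistic models.

For bounded linear regression, the losses are convex and Lipschitz on a bounded convex set. Online gradient descent has regret $O(\sqrt T)$ in this setting (Zinkevich, 2003), so $\rho=0$.

## C A review of the cited results

Here $C$ is an absolute constant.

**(F1)** Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. For fixed $x_1,\dots,x_N$ and independent centered $\xi_i\in[-2,2]$,
$$
\mathbb E\sup_h\sum_i\xi_ih(x_i)\le C\sqrt{dN}.
$$
For i.i.d. pairs $(X_i,Y_i)$ with $Y_i\in\{-1,1\}$,
$$
\mathbb E\sup_h\sum_i\big(Y_ih(X_i)-\mathbb E[Yh(X)]\big)\le C\sqrt{dN}.
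$$
These are the VC chaining bound (Vershynin, 2018, Section 8.3) combined with symmetrization and contraction.

**(F2)** For the zero-one loss and a binary class of finite Littlestone dimension $L$, we have $\mathrm{Reg}_T\le C\sqrt{LT}$ (Alon et al., 2021).

**(F3)** Let $M$ be a function of $N$ independent variables that changes by at most 2 when one variable is replaced. Then $\mathrm{Var}(M)\le N$ and $\Pr(M-\mathbb EM\ge u)\le e^{-u^2/(2N)}$ for $u\ge0$ (Boucheron et al., 2013).
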